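# Smoothed Minimax Regret, up to Logarithms, of Cluster-Tree Recommendation in Drifting and Reactive Environments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender with a $d_C$-dimensional context space and a $d_I$-dimensional item cluster tree suffers worst-case regret of order $T^{(d+1)/(d+2)}$, where $d=d_C+d_I$. We determine how much of this cost remains when every cluster carries a small independent random bias, of relative size $\sigma$, which is drawn only once. The rest of the payoff is Lipschitz and adversarial. It may drift arbitrarily, and it may react to the biases and to the past through a state of $M$ bits per round. For i.i.d. contexts, we give an algorithm that knows neither $\sigma$ nor $M$ and whose regret against the best fixed item for each context is, up to logarithmic factors, at most
$$\min\Big\{K^{\frac1{d_C+2}}\,T^{\frac{d_C+1}{d_C+2}},\ T^{\frac{d+1}{d+2}}\Big\},\qquad K=\sigma^{-d_I}\big(1+M/\sigma^2\big).$$
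For deep complete trees and $\sigma$ below a constant, we prove a lower bound that matches in $T$, $\sigma$ and $M$ up to logarithmic factors. Thus, for fixed $\sigma$, the item dimension is absent from the polynomial rate under any drift and any polylogarithmic amount of feedback. Without contexts, the regret is then $\tilde O(\sqrt T)$ in every dimension. We also show that a simple form of user fatigue, which never observes the biases, restores the worst-case rate if it has enough memory.

*Index terms:* Recommender systems; adversarial bandits; cluster trees; smoothed analysis; adaptive adversaries.

## 1. INTRODUCTION

Online services choose among millions of items, and the right choice depends on the context in which a user arrives. Preferences also change. Some changes are external, such as seasons and news. Others are caused by the recommender, as when users tire of a category that is shown too often.

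Song, Tekin and van der Schaar [1] argue that contexts and items should be explored separately, because learning on the joint space pays for the sum of the two dimensions. Their algorithm competes with the best cluster in one fixed layer of an item tree. Against the best *item*, the sum of the dimensions is unavoidable in the worst case [2][3]. This leaves open whether the separation sought in [1] is possible on typical instances, and whether it survives changing preferences.

One strand of work improves on the worst case by *zooming* [3]-[6]. For stationary payoffs, the regret is small whenever few items are near-optimal. Podimata and Slivkins [7] extend zooming to oblivious adversaries. Their bound counts the items that are near-optimal at *some* time, and this set can be large when the leader moves. Eldowa et al. [8] show that bandit feedback cannot in general exploit tree similarity against an adversary. They obtain $\sqrt T$ regret with two observations per round, in dimension at most two.

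Another strand adds randomness to the instance. Additive effects for the nodes of a taxonomy are common in recommendation models [9][10], and regret close to $\sqrt T$ is known for a stationary payoff drawn from a one-dimensional Brownian motion [11]. In such Bayesian analyses the whole payoff is random. Smoothed analysis [12] instead perturbs an adversarial instance slightly. In smoothed online learning [13], the noise is renewed in every round, and an adaptive adversary is then about as weak as an oblivious one. The intrinsic appeal of a category, however, is not redrawn for each user.

In this paper, the perturbation is drawn once and everything else is adversarial. Our results hold for Lipschitz payoffs, i.i.d. contexts and independent biases of bounded density. Firstly, one perturbation removes the item dimension from the polynomial rate even under arbitrary drift. Secondly, we find the price of feedback: up to logarithms, each bit of the environment's state is worth $\sigma^{-d_I-2}$ additional items, until the worst-case rate is reached. Thirdly, a single algorithm attains this rate for all $\sigma$ and $M$. Table I gives a comparison.

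**Table I. Comparison with existing guarantees**

| | Contexts | Payoffs | Benchmark | Exponent of $T$ |
|---|---|---|---|---|
| [1], tuned | Yes | Stationary | Cluster | $\frac{d_C+2}{d_C+3}$ |
| [2][3], worst case | Yes | Stationary | Item | $\frac{d+1}{d+2}$ |
| [4][5] | No | Stationary, zooming dimension $z$ | Item | $\frac{z+1}{z+2}$ |
| [7] | No | Oblivious, adversarial zooming dimension $z$ | Item | $\frac{z+1}{z+2}$ |
| This work | Yes | Smoothed, fixed $\sigma$, $M=T^\nu$ | Item | $\min\{\frac{d_C+1+\nu}{d_C+2},\frac{d+1}{d+2}\}$ |

Our algorithm makes zooming reversible. It opens a cluster when the cluster may hide a large regret. It closes the cluster once it has outperformed it by enough to repay all the regret that may have accrued inside. We show that the open clusters of a layer are near-optimal on one common time window. We then show that the biases leave few near-optimal clusters, simultaneously for every window average that the environment can produce.

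Several tools are borrowed. The sampling rule combines ideas from Exp3.P and Exp3.S [14], logarithmic payoff estimates [15] and implicit exploration [16]. The tests are CUSUM statistics [17], and paying for a reset with negative regret appears in [18]. Lemma 4 is a multiscale, exponential version of the winner-gap isolation argument [19]. Lemma 5 uses Maurey's sampling method [20].

## 2. SYSTEM MODEL

### 2.1. Recommender System

The item set $\mathcal I$ is finite but arbitrarily large. The context space is $\mathcal X=[0,1]^{d_C}$, where $d_C=0$ means that there are no contexts. The horizon is $T\ge3$. The mean payoff of item $i$ in context $x$ and round $t$ is
$$\mu_t(x,i)=f_t(x,i,s_t)+Z(i)\in[0,1].$$
Here $Z$ is a random bias and $s_t\in\{0,1\}^M$ is the *state* of the environment. The functions $f_1,\dots,f_T$ and a context distribution $P$ are fixed before $Z$ is drawn. No relation between different $f_t$ is assumed. Round $t$ has three steps.

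1. The environment chooses $s_t$ as any randomized function of $Z$ and of all earlier events.
2. A context $x_t\sim P$ is drawn independently and shown to the recommender.
3. The recommender chooses $i_t$ and observes a payoff $r_t\in[0,1]$ with conditional mean $\mu_t(x_t,i_t)$.

The recommender is not told $f_t$, $P$, $Z$ or $s_t$. We call this an *$M$-bit environment*. The case $M=0$ is an oblivious adversary. Reacting to the last $m$ recommendations takes at most $m\lceil\log_2|\mathcal I|\rceil$ bits.

**Assumption 1 (contexts).** $|f_t(x,i,s)-f_t(x',i,s)|\le\|x-x'\|_\infty$ for all arguments.

### 2.2. Item Cluster Tree

The items are the leaves of a known tree, and all lie at the same positive depth. Each node has at most $b\ge2$ children. A node $v$ is a *cluster*, and $h(v)$ is its depth. We write $i\in v$ if item $i$ lies below $v$. As in [1], the tree metric is exponential with base $\varepsilon\in(0,1)$. Put
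$$d_I=\frac{\ln b}{\ln(1/\varepsilon)},\qquad d=d_C+d_I.$$
For $\phi:\mathcal I\to\mathbb R$, let $\operatorname{osc}_v\phi=\max_v\phi-\min_v\phi$. We call $\phi$ *tree-Lipschitz* if $\operatorname{osc}_v\phi\le\varepsilon^{h(v)}$ for every $v$.

**Assumption 2 (items).** Every function $f_t(x,\cdot,s)$ is tree-Lipschitz.

**Assumption 3 (biases).** $Z(i)=\sum_{v\ni i}\xi_v$, where the sum is over non-root clusters. The $\xi_v$ are independent, $|\xi_v|\le\varepsilon^{h(v)}$, and $\xi_v$ has a density bounded by $1/(\sigma\varepsilon^{h(v)})$, where $\sigma\in(0,1]$.

The main example is $\xi_v$ uniform on $[0,\sigma\varepsilon^{h(v)}]$.

### 2.3. Problem Formulation

The benchmark assigns to each context its best item in hindsight:
$$U^*=\int\max_{i\in\mathcal I}\sum_{t=1}^T\mu_t(x,i)\,dP(x),\qquad R(T)=\mathbb E\Big[U^*-\sum_{t=1}^Tr_t\Big].$$
The expectation includes $Z$. As is usual for adaptive adversaries, the benchmark is evaluated on the realized states. For stationary payoffs, $R(T)$ is the standard contextual regret. Our bounds use
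$$\Gamma(k,T)=\min\Big\{k^{\frac1{d_C+2}}T^{\frac{d_C+1}{d_C+2}},\ T^{\frac{d+1}{d+2}}\Big\},\qquad K=\sigma^{-d_I}\Big(1+\frac M{\sigma^2}\Big).$$
The positive constants $c$, $C$, $\sigma_0$ and $T_0$ depend only on $b$, $\varepsilon$ and $d_C$. The values of $c$ and $C$ may change from line to line.

## 3. PROPOSED RECOMMENDATION ALGORITHM

This section presents the *Open-and-Close Clustering Recommendation (OCCR)* algorithm.

Let $L=(1+\varepsilon)/(1-\varepsilon)$. Let $H$ be the smaller of the tree depth and $\lceil\log_{1/\varepsilon}(LT)\rceil$, and let $\mathcal V$ be the set of clusters of depth at most $H$. Fix a representative item $i_v\in v$ for each $v\in\mathcal V$. Define
$$D_h=\min\{1,L\varepsilon^h\}\ \ (h<H),\qquad D_H=1/T,\qquad \Lambda=\ln\big(2^{d_C+1}T^5|\mathcal V|\big).$$
Assumptions 2 and 3 give $\operatorname{osc}_v\mu_t(x,\cdot)\le D_{h(v)}$ for $v\in\mathcal V$. Also $H,\Lambda\le C\ln T$.

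The algorithm runs in *stages* with budgets $W=1,2,4,\dots$. A stage uses the parameters
$$\rho=\Big(\frac WT\Big)^{\frac1{d_C+2}},\quad n=\Big\lceil\frac W{\rho^2}\Big\rceil,\quad \eta=\frac\rho{4W},\quad \alpha=16\eta^2,\quad B=\frac\Lambda\eta,\quad \Theta=7(H+1)B.$$
It divides $\mathcal X$ into $Q=\lceil1/\rho\rceil^{d_C}$ equal cubes, called *cells*. The arrivals in a cell are served by a *copy* of the routine in Table II. After $n$ arrivals the copy is discarded, and the next arrival in that cell starts a new one. The stage ends, and all copies are discarded, as soon as an update gives some copy more than $W$ active clusters. If $W>T$, the algorithm plays arbitrarily until the end.

**Table II. One copy of the OCCR routine** ($t$ counts the rounds of this copy)

1. Initially only the root is active. It is closed, with counter $0$ and probability $p_1=1$.
2. In round $t$, draw an active cluster $v_t\sim p_t$, recommend $i_{v_t}$ and observe $r_t$.
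3. For each active $v$, compute
$$\hat g_t(v)=\frac1\eta\ln\Big(1+\frac{\eta r_t\mathbf 1\{v_t=v\}}{p_t(v)+\eta}\Big),\qquad z_t(v)=\frac{\hat g_t(v)-r_t}2+D_{h(v)}.$$
4. For each such $v$ with $h(v)<H$, apply one of two tests to its counter $q_v$.
   - If $v$ is closed, set $q_v\leftarrow\max\{0,q_v+z_t(v)\}$. If $q_v\ge2B$, **open** $v$, reset $q_v$ to $0$, and activate its children as closed clusters with counter $0$.
   - If $v$ is open, set $q_v\leftarrow\max\{0,q_v-z_t(v)\}$. If $q_v\ge\Theta$, **close** $v$, reset $q_v$ to $0$, and deactivate all its strict descendants. This overrides any other change to them.
5. On the new active set, take $p_{t+1}(v)\propto p_t(v)+\eta r_t\mathbf 1\{v_t=v\}+\alpha$, where $p_t(v)=0$ for newly activated clusters.

**Theorem 1.** *Under Assumptions 1–3, in every $M$-bit environment, OCCR satisfies*
$$R(T)\le C(\ln T)^{d_I+5}\,\Gamma(K,T).$$

*Proof:* See Appendices A–C.

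The algorithm uses the tree, $\varepsilon$, $d_C$ and $T$, but not $\sigma$, $M$ or the laws of the biases. The bound does not depend on the number of items. Its first term is the rate of a Lipschitz contextual bandit with only $K$ items.

## 4. LOWER BOUNDS

In this section, the tree is complete and $b$-ary with depth at least $C\ln T$, and $T\ge T_0$ and $\sigma\le\sigma_0$. The biases may have any law with $|\xi_v|\le\sigma\varepsilon^{h(v)}$, which includes the main example of Assumption 3. The environments that we construct satisfy Assumptions 1 and 2, and have uniform contexts and Bernoulli payoffs. The algorithm may be told $\sigma$, $M$ and $Z$.

**Theorem 2.** *In this setting, for every $M\ge0$ and every algorithm, some $M$-bit environment forces*
$$R(T)\ge c\,\Gamma(K/\ln T,\ T).$$

Theorem 1 is therefore optimal in all three parameters, up to logarithms. The environment of Theorem 2 looks at $Z$. The next result shows that the dependence on $M$ and $T$ remains when the environment sees only the recommendations.

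**Theorem 3.** *In the same setting, let $M\ge\ln^3T$. For every algorithm, there is an $M$-bit environment in which $s_1$ is fixed, $s_{t+1}$ is a function of $(s_t,i_t)$ alone, and*
$$R(T)\ge c\,\Gamma(M/\ln T,\ T).$$

*Proof of Theorems 2 and 3:* See Appendix D.

The environment of Theorem 3 models fatigue. Whenever a cluster is recommended, it becomes slightly less attractive relative to its siblings. This levels the biases without observing them.

For fixed $\sigma$ and $M=T^\nu$, the regret exponent grows linearly in $\nu$ until it reaches its worst-case value at $\nu=d_I/(d+2)$. For example, with $d_C=2$ and $d_I=16$, it is $0.75$ under pure drift, $0.85$ at $\nu=0.4$, and $0.95$ for $\nu\ge0.8$.

## 5. CONCLUSIONS

We have determined, up to logarithms, the minimax regret of Lipschitz recommendation on a deep complete tree with small random cluster biases. The separation of contexts from items proposed in [1] can be achieved against the best item and under arbitrary drift. It is lost gradually as the environment's capacity to react grows. Two limitations remain: the power of the logarithm grows with $d_I$, and the benchmark does not account for the states that another policy would have induced.

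## 6. REFERENCES

[1] L. Song, C. Tekin, and M. van der Schaar, "Clustering based online learning in recommender systems: A bandit approach," in *IEEE ICASSP*, 2014.

[2] T. Lu, D. Pál, and M. Pál, "Contextual multi-armed bandits," in *AISTATS*, 2010.

[3] A. Slivkins, "Contextual bandits with similarity information," *JMLR*, vol. 15, 2014.

[4] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-armed bandits in metric spaces," in *STOC*, 2008.

[5] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári, "X-armed bandits," *JMLR*, vol. 12, 2011.

[6] M. Potfer and V. Perchet, "Instance-dependent stochastic Lipschitz bandit," arXiv:2605.29748, 2026.

[7] C. Podimata and A. Slivkins, "Adaptive discretization for adversarial Lipschitz bandits," in *COLT*, 2021.

[8] K. Eldowa, T. Rahier, A. Cablant, P. Mertikopoulos, and P. Gaillard, "Leveraging similarities in multi-armed bandits," arXiv:2606.23414, 2026.

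[9] N. Koenigstein, G. Dror, and Y. Koren, "Yahoo! music recommendations: Modeling music ratings with temporal dynamics and item taxonomy," in *ACM RecSys*, 2011.

[10] J. Hong, B. Kveton, S. Katariya, M. Zaheer, and M. Ghavamzadeh, "Deep hierarchy in bandits," in *ICML*, 2022.

[11] Z. Wang, V. Y. F. Tan, and J. Scarlett, "Tight regret bounds for noisy optimization of a Brownian motion," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[12] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[13] N. Haghtalab, T. Roughgarden, and A. Shetty, "Smoothed analysis with adaptive adversaries," in *FOCS*, 2021.

[14] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[15] J.-Y. Audibert and S. Bubeck, "Regret bounds and minimax policies under partial monitoring," *JMLR*, vol. 11, 2010.

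[16] G. Neu, "Explore no more: Improved high-probability regret bounds for non-stochastic bandits," in *NIPS*, 2015.

[17] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[18] S. Bubeck, Y. T. Lee, and R. Eldan, "Kernel-based methods for bandit convex optimization," in *STOC*, 2017.

[19] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

[20] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[21] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *ICML*, 2003.

## APPENDIX A. ANALYSIS OF ONE COPY

For a cell $G$ with $P(G)>0$, let $g_t^G(i)$ be the average of $\mu_t(x,i)$ over $x\sim P(\cdot\mid G)$. In this appendix, $t$ counts the rounds of one copy, and we drop the superscript $G$. A copy ignores the position of the context inside its cell. Hence, given the past, $Z$, the state, the cell and $v_t$, the payoff has mean $g_t(i_{v_t})$.

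Every round that a copy plays has at most $W$ active clusters. Since $W\le T$, the parameters satisfy
$$\eta\le\tfrac14,\quad n\le T,\quad \alpha\ge T^{-2},\quad \alpha W\le1,\quad \alpha Wn\le2,\quad B/n\ge\rho,\quad z_t(v)\le B.$$
For an interval $J$ of rounds throughout which $v$ is active, put
$$Y_J(v)=\sum_{t\in J}\big(g_t(i_v)-r_t\big),\qquad \hat Y_J(v)=\sum_{t\in J}\big(\hat g_t(v)-r_t\big),$$
$$S_J(v)=\sum_{t\in J}z_t(v)=\tfrac12\hat Y_J(v)+D_{h(v)}|J|.$$

**Lemma 1.** *On an event $\mathcal E_1$ of probability at least $1-1/T$, for all copies and all such $v$ and $J$,*
$$\hat Y_J(v)\le2B,\qquad \hat Y_J(v)-B\le Y_J(v)\le\tfrac12\hat Y_J(v)+2B.\tag{1}$$

*Proof:* Write $p=p_t(v)$, $u_t=\eta/(p+\eta)$ and $y=\eta r_t\mathbf 1\{v_t=v\}/(p+\eta)$. Then $y\in[0,1]$ and $e^{\eta\hat g_t(v)}=1+y$. Using $e^{4\eta u_t}\le1+8\eta u_t$ and $pu_t\le\eta$, we get
$$p\,e^{\eta(\hat g_t(v)+4u_t)}\le p(1+y)+16\eta pu_t\le p+\eta r_t\mathbf 1\{v_t=v\}+\alpha.$$
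Both the right side and the normalizer in step 5 are at most $1+\eta r_t+\alpha W\le\min\{3,e^{\eta r_t+\alpha W}\}$. In particular, $v$ has probability at least $\alpha/3$ in the first round of $J$. Multiplying over $J$ and writing $U=\sum_Ju_t$ gives
$$\hat Y_J(v)+4U\le\frac{\ln(3/\alpha)+\alpha Wn}{\eta}\le2B.\tag{2}$$

Conditionally on the past, $Z$, the state and the cell, we have $\mathbb Ey=\eta g_t(i_v)(1-u_t)$ and $\mathbb Ey^2\le\eta u_t$. Since $1/(1+y)\le1-y+y^2$,
$$\mathbb Ee^{\eta\hat g_t(v)}\le e^{\eta g_t(i_v)},\qquad \mathbb Ee^{-\eta\hat g_t(v)}\le e^{-\eta g_t(i_v)+2\eta u_t}.$$
Number the at most $T$ copies in order of creation, and fix a number, a cluster $v$ and an interval $J$. These inequalities define two nonnegative supermartingales, which move only in those rounds of $J$ in which $v$ is active. By Markov's inequality, each of
$$\hat Y_J(v)\le Y_J(v)+B,\qquad Y_J(v)\le\hat Y_J(v)+2U+B$$
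fails with probability at most $e^{-\Lambda}$. There are at most $2T^3|\mathcal V|\le e^\Lambda/T$ such events. Finally, (2) gives $2U\le B-\hat Y_J(v)/2$, which proves (1). ∎

A *spell* of $v$ is a maximal interval of rounds in which $v$ is active and has the same status. In a closed spell, $q_v$ equals the maximum of $S_J(v)$ over the possibly empty intervals $J$ of the spell that end at the current round. In an open spell, the same holds with $-S_J(v)$. When a test fires, we call a maximizing interval its *trigger*. Three facts follow.

- **(F1)** Every interval in a closed spell has $S_J(v)\le3B$, because $z_t(v)\le B$.
- **(F2)** Every suffix of an opening trigger has $S_J(v)\ge0$, and every suffix of a closing trigger has $S_J(v)\le0$. Otherwise, the remaining prefix would have fired the test earlier.
- **(F3)** Every interval in an open spell whose test has not fired has $S_J(v)>-\Theta$.

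**Lemma 2.** *On $\mathcal E_1$, for every copy, item $i$ and interval $J$ of its rounds,*
$$R_J(i):=\sum_{t\in J}\big(g_t(i)-r_t\big)\le\Theta.$$

*Proof:* Let $v^h$ be the cluster of depth $h$ that contains $i$, and put $\Psi_h=7(H-h+1)B$. We show by downward induction on $h$ that $R_J(i)\le\Psi_h$ whenever $v^h$ is active throughout $J$. The case $h=0$ is the lemma.

For $h=H$, (1) gives $R_J(i)\le3B+D_Hn\le\Psi_H$. Now let $h<H$. For each subinterval $J'$ of $J$, (1) gives
$$R_{J'}(i)\le Y_{J'}(v^h)+D_h|J'|\le S_{J'}(v^h)+2B.\tag{3}$$
By (F1), a subinterval inside a closed spell of $v^h$ contributes at most $5B$. A subinterval inside an open spell contributes at most $\Psi_{h+1}$, because $v^{h+1}$ is active there.

Cut $J$ after each round, other than its last, in which $v^h$ closes. Each piece consists of a closed part followed by an open part, and either part may be empty. The last piece contributes at most $5B+\Psi_{h+1}$.

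Every other piece ends with a closing, whose trigger we denote by $J^*$. If the piece contains $J^*$, apply (3) to $J^*$ and the two bounds above to the rest. The piece then contributes at most
$$5B+\Psi_{h+1}+(2B-\Theta)=\Psi_h-\Theta\le0.$$
If it does not contain $J^*$, it is the first piece and is a suffix of $J^*$. It then contributes at most $2B$, by (F2) and (3). The total is at most $7B+\Psi_{h+1}=\Psi_h$. ∎

Let $\lambda=24(H+1)L$. Define the *width* of $\Phi:\mathcal I\to\mathbb R$ as
$$\operatorname{wid}(\Phi)=\max_{h<H}\#\big\{v:\ h(v)=h,\ \max_v\Phi\ge\max_{\mathcal I}\Phi-\lambda\varepsilon^h\big\}.$$

**Lemma 3.** *On $\mathcal E_1$, suppose that a copy has an open cluster of depth $h<H$ after the update of round $t$. Then $\ell:=\lceil B/D_h\rceil\le t$. Moreover, the number of open clusters of depth $h$ is at most the width of $\ell^{-1}\sum_{t'\in J}g_{t'}$, where $J=\{t-\ell+1,\dots,t\}$.*

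*Proof:* Let $v$ be such a cluster, and let $J^*$ be the trigger of its latest opening. By (1),
$$2B\le S_{J^*}(v)\le B+D_h|J^*|,$$
so $|J^*|\ge\ell$. Hence $J$ consists of a suffix of $J^*$ and an interval of the current open spell, either of which may be empty. Facts (F2) and (F3) give $S_J(v)\ge-\Theta$. By (1), $Y_J(v)\ge-2\Theta-2D_h\ell-B$.

Combining this with Lemma 2 and $B\le D_h\ell$, we obtain for every item $i$
$$\sum_{t'\in J}\big(g_{t'}(i)-g_{t'}(i_v)\big)\le3\Theta+2D_h\ell+B\le24(H+1)D_h\ell\le\lambda\varepsilon^h\ell.$$
The window $J$ is the same for all open clusters of depth $h$, which proves the claim. ∎

## APPENDIX B. THE BIASES LEAVE FEW NEAR TIES

Let $\theta=1/(6bH)$ and fix a deterministic $\phi:\mathcal I\to\mathbb R$. A child $w$ of $v$ is *tied* if
$$\max_w(\phi+Z)\ge\max_v(\phi+Z)-\theta\sigma\varepsilon^{h(w)}.$$
Let $N_h(\phi)$ be the number of clusters of depth $h$ that are reached from the root through tied children only.

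**Lemma 4.** *For every $\phi$ and every $h\le H$, $\mathbb E\,2^{N_h(\phi)}\le4$.*

*Proof:* For a cluster $v$ with $h(v)\le h$, let $N_v$ count the clusters of depth $h$ reached from $v$ through tied children. Let $m_v$ be $\max_v(\phi+Z)$ minus the biases of the strict ancestors of $v$. Then $m_v=\xi_v+m'_v$, where $(m'_v,N_v)$ depends only on the biases strictly below $v$. For the root, we take $\xi_v=0$.

Put $A_j=2e^{3b\theta(h-j)}$, so that $A_j\le2e^{1/2}<4$. We prove by downward induction on the depth that
$$\mathbb E\big[2^{N_v}\mathbf 1\{m_v\ge y\}\big]\le A_{h(v)}\Pr(m_v\ge y)\quad\text{for all }y\in[-\infty,\infty).\tag{4}$$
At depth $h$ we have $N_v=1$, and (4) is an equality.

Let $h(v)=j<h$. By conditioning on $\xi_v$, it suffices to prove (4) with $m'_v=\max_wm_w$ in place of $m_v$, where $w$ ranges over the children of $v$. The pairs $(m_w,N_w)$ are independent, and the $m_w$ are almost surely distinct. Write $\delta=\theta\sigma\varepsilon^{j+1}$. If $w^*$ is the maximizing child, then
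$$2^{N_v}=2^{N_{w^*}}\prod_{w\ne w^*}\Big(1+(2^{N_w}-1)\mathbf 1\{m_w\ge m_{w^*}-\delta\}\Big).$$
Expand the product over sets $S$ of children. Almost surely,
$$2^{N_v}\mathbf 1\{m'_v\ge y\}=\sum_S\sum_{w^*\notin S}2^{N_{w^*}}\mathbf 1_{E(S,w^*)}\prod_{w\in S}(2^{N_w}-1)\mathbf 1\{m_{w^*}-\delta\le m_w\le m_{w^*}\},$$
where $E(S,w^*)$ is the event that $m_{w^*}\ge y$ and $m_{w^*}\ge m_w$ for all $w\notin S$.

Condition on the subtrees of the children outside $S$. The factors with $w\in S$ are then independent. Integrating first over $\xi_w$ and then using (4) with $y=-\infty$ shows that each has mean at most $\theta(A_{j+1}-1)\le3\theta$.

Next, given the other children, $E(S,w^*)$ requires only that $m_{w^*}$ is at least a fixed number. The induction hypothesis therefore gives
$$\mathbb E\big[2^{N_{w^*}}\mathbf 1_{E(S,w^*)}\big]\le A_{j+1}\Pr\big(E(S,w^*)\big).$$
For fixed $S$, these events are almost surely disjoint, and each implies $m'_v\ge y$. Summing over $w^*$ and $S$, the expectation is at most
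$$A_{j+1}(1+3\theta)^b\Pr(m'_v\ge y)\le A_j\Pr(m'_v\ge y).$$
This proves (4). The lemma is the case of the root with $y=-\infty$. ∎

**Lemma 5.** *Let $\mathcal F$ be a fixed finite set of tree-Lipschitz functions, and put*
$$w_0=\sigma^{-d_I}(\ln T)^{2d_I}\ln(T|\mathcal F|).$$
*Each of the following holds with probability at least $1-1/T$.*

*(a) $\operatorname{wid}(\phi+Z)\le Cw_0$ for all $\phi\in\mathcal F$.*

*(b) $\operatorname{wid}(\phi+Z)\le Cw_0\,\sigma^{-2}\ln^3T$ for all $\phi$ in the convex hull of $\mathcal F$.*

*Proof:* Let $\kappa=\theta\sigma\varepsilon/2$. Say that $\phi'$ *approximates* $\phi$ if
$$\operatorname{osc}_v(\phi-\phi')\le\kappa\varepsilon^{h(v)}+4\varepsilon^H\quad\text{whenever }h(v)<H.$$
With $a=\lceil\log_{1/\varepsilon}(10\lambda/(\theta\sigma))\rceil$, we claim that this implies
$$\operatorname{wid}(\phi+Z)\le b^a\max_{h<H}N_h(\phi').\tag{5}$$

Let $v$ be a cluster of depth $h$ that is counted in the width. Let $w$ be its ancestor of depth $j$, where $1\le j\le h-a$. The maximum of $\phi+Z$ on $w$ is within $\lambda\varepsilon^h$ of its maximum on the parent of $w$. For $\phi'+Z$, the corresponding difference is at most
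$$\lambda\varepsilon^h+\kappa\varepsilon^{j-1}+4\varepsilon^H\le5\lambda\varepsilon^{j+a}+\tfrac12\theta\sigma\varepsilon^j\le\theta\sigma\varepsilon^j.$$
So $w$ is tied for $\phi'$. The ancestor of $v$ at depth $h'=\max\{0,h-a\}$ is therefore counted by $N_{h'}(\phi')$. It has at most $b^a$ descendants of depth $h$, which proves (5). Note that $b^a\le C\sigma^{-d_I}(\ln T)^{2d_I}$.

For any fixed finite set $\mathcal F'$, Lemma 4 and a union bound give, with probability at least $1-1/T$,
$$\max_{\phi'\in\mathcal F',\,h<H}N_h(\phi')\le\log_2(4TH|\mathcal F'|).\tag{6}$$
Taking $\mathcal F'=\mathcal F$ proves (a).

For (b), let $k=\lceil2\kappa^{-2}\ln(4|\mathcal V|^2)\rceil\le C\sigma^{-2}\ln^3T$. Let $\mathcal F'$ consist of the averages of $k$ members of $\mathcal F$, with repetition allowed, so that $|\mathcal F'|\le|\mathcal F|^k$. Given a convex combination $\phi$, draw $k$ members independently according to its weights, and let $\phi'$ be their average.

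Consider two representatives whose deepest common cluster has depth $j$. By Hoeffding's inequality, their values under $\phi-\phi'$ differ by more than $\kappa\varepsilon^j$ with probability at most $2e^{-k\kappa^2/2}\le1/(2|\mathcal V|^2)$. Hence some draw is good for all pairs. Replacing an item by the representative of its depth-$H$ cluster changes $\phi-\phi'$ by at most $2\varepsilon^H$. Thus this $\phi'\in\mathcal F'$ approximates $\phi$, and (5) and (6) prove (b). ∎

## APPENDIX C. PROOF OF THEOREM 1

A stage with $W\le T$ has $Q\le2^{d_C}\rho^{-d_C}\le2^{d_C}T$ cells. All possible stages together have at most $2^{d_C}T^2$ cells.

**Regret of a stage.** Fix a budget $W\le T$, a cell $G$ of its grid and $v\in\mathcal V$. Over all rounds $t\le T$, the variables
$$\big(P(G)-\mathbf 1\{x_t\in G\}\big)\,g_t^G(i_v)$$
are martingale differences. They are bounded by $1$ in absolute value, and their conditional variance is at most $P(G)$. Their conditional exponential moment at $\eta$ is thus at most $e^{\eta^2P(G)}$. A union bound gives an event $\mathcal E_2$, of probability at least $1-1/T$, on which every such sum over every time interval is at most $\eta TP(G)+B$.

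We bound $U^*$ by allowing a different item in each stage. Replacing $\mu_t(x,i)$ by its cell average costs at most $\rho$ per round. Replacing $i$ by the representative of its depth-$H$ cluster costs at most $1/T\le\rho$ per round. A stage has at most $Q+T/n$ copies. On $\mathcal E_1\cap\mathcal E_2$, Lemma 2 therefore bounds the contribution of the stage to $U^*-\sum_tr_t$ by
$$2\rho T+\eta T+QB+(Q+T/n)\Theta\le C\rho T\ln^2T.$$
Here we used $T/n\le\rho^{-d_C}$ and $B=4\Lambda T\rho^{d_C+1}$. The bound $C\rho T\ln^2T$ is trivial for a stage with $W>T$. Since $\rho$ grows geometrically,
$$U^*-\sum_tr_t\le C\rho_{\rm last}T\ln^2T,\tag{7}$$
where $\rho_{\rm last}$ belongs to the last stage.

**Worst-case bound on $\rho_{\rm last}$.** By Lemma 3, an open cluster of depth $h$ satisfies $L\varepsilon^h\ge D_h\ge B/n\ge\rho$. A copy thus has at most $C\rho^{-d_I}$ active clusters after any update. A stage can exceed its budget only if $T\rho^{d_C+2}=W\le C\rho^{-d_I}$. The first stage has $\rho\le T^{-1/(d+2)}$. Hence
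$$\rho_{\rm last}\le CT^{-1/(d+2)}.\tag{8}$$

**Smoothed bound on $\rho_{\rm last}$.** Let $f_t^G(\cdot,s)$ be the cell average of $f_t(x,\cdot,s)$. Every function whose width appears in Lemma 3 has the form $\phi+Z$, where $\phi$ is an average of $f_t^G(\cdot,s_t)$ over consecutive arrivals in a cell $G$.

If $M=0$, condition on the context sequence, which is independent of $Z$. There are then at most $2^{d_C}T^4$ possible functions $\phi$, and we apply Lemma 5(a) to them.

If $M\ge1$, apply Lemma 5(b) to the set of all $f_t^G(\cdot,s)$. This set is fixed in advance and has at most $2^{M+d_C}T^3$ members. Its convex hull contains $\phi$, however the states are chosen.

In both cases, with probability at least $1-1/T$, all these widths are at most $CK(\ln T)^{2d_I+4}$. The active clusters are the root and the children of open clusters. By Lemma 3, their number never exceeds $CK(\ln T)^{2d_I+5}$. Therefore
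$$\rho_{\rm last}\le C\big(K(\ln T)^{2d_I+5}/T\big)^{1/(d_C+2)}.\tag{9}$$
Insert (8) and (9) into (7). The three failure events add at most $3$ to the expectation. ∎

## APPENDIX D. PROOFS OF THEOREMS 2 AND 3

We construct random environments, independent of $Z$. A lower bound on their average regret then holds for one of them.

### D.1. Common Construction

Put $\gamma=2^{-d_C}/100$ and $c_0=(1-\varepsilon)/32$. Let $a_0$ be the largest integer with $8\sigma\varepsilon^{-a_0}/(1-\varepsilon)\le\gamma$. Then $b^{a_0}\ge c\sigma^{-d_I}$, and $b^{a_0}\ge1/\gamma$ if $\sigma_0$ is small.

Given $\rho\le1/4$, let $h_1$ be the largest integer with $\varepsilon^{h_1}\ge4\rho$. Then $b^{h_1}\ge c\rho^{-d_I}$. We will always have $\rho\ge cT^{-1/2}$, so the tree is deep enough. Fix a cluster $v^\circ$ of depth $h_1-a$, where $0\le a\le h_1$. Its $N=b^a$ descendants of depth $h_1$ are the *candidates*. The function $f_t$ is a sum of three terms.

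*Base.* This term equals $1/2$ on $v^\circ$. For $i\notin v^\circ$, it equals $1/2-\varepsilon^j/4$, where $j$ is the depth of the deepest common ancestor of $i$ and $v^\circ$.

*Bonus.* Divide $\mathcal X$ into $m^{d_C}$ equal cubes, where $m=\lfloor1/(4\rho)\rfloor$. Let $\psi(x)$ be the smaller of $1$ and $4m$ times the distance from $x$ to the boundary of its cube. If $d_C=0$, let $\psi=1$. The set $\{\psi=1\}$ has measure $2^{-d_C}$. Each cube draws an independent uniform candidate as its *target*. The bonus $\Delta(x,i)$ equals $\rho\psi(x)$ if $i$ lies in the target of the cube of $x$, and $0$ otherwise.

*Reaction.* Choose a depth $h_2$ with $\max\{h_1-a_0,h_1-a\}\le h_2\le h_1$. Let $\mathcal U$ be the set of strict descendants of $v^\circ$ of depth at most $h_2$. For $w\in\mathcal U$ with parent $w^-$, put
$$e_w(i)=\mathbf 1\{i\in w\}-\tfrac1b\mathbf 1\{i\in w^-\}.$$
On each layer, $\sum_w|e_w(i)|\le2$ and $\sum_we_w(i)^2\le1$. The reaction term is
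$$\sum_{w\in\mathcal U}c_0\varepsilon^{h(w)}\chi_{t,w}\,e_w(i),$$
where $\chi_{t,w}\in[-1,1]$ is determined by $t$ and $s_t$. Its absolute value is at most $1/16$.

On a cluster of depth $h$, the three terms oscillate by at most $\varepsilon^h/4$, $\varepsilon^h/4$ and $\varepsilon^h/8$, respectively. The bonus is $1$-Lipschitz in $x$. So Assumptions 1 and 2 hold. For small $\sigma_0$, all means lie in $[1/8,7/8]$.

Let $\bar Z(w)$ be the average of $Z$ on $w$. Define
$$\mu^\circ=\tfrac12+\bar Z(v^\circ),\qquad \zeta_w=\frac{\bar Z(w^-)-\bar Z(w)}{c_0\varepsilon^{h(w)}},\qquad F_t(i)=\sum_{w\in\mathcal U}c_0\varepsilon^{h(w)}(\chi_{t,w}-\zeta_w)e_w(i).$$
We have $\operatorname{osc}_vZ\le2\sigma\varepsilon^{h(v)+1}/(1-\varepsilon)$. Hence $|\zeta_w|\le C_0\sigma\le1$ for small $\sigma_0$, where $C_0=64/(1-\varepsilon)^2$. Moreover,
$$\big|\mu_t(x,i)-\mu^\circ-F_t(i)-\Delta(x,i)\big|\le\gamma\rho\quad(i\in v^\circ),\qquad \mu_t(x,i)\le\mu^\circ\quad(i\notin v^\circ).\tag{10}$$
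For the first inequality, note that the $\zeta_w$ sum to zero over siblings. So $-\sum_wc_0\varepsilon^{h(w)}\zeta_we_w(i)$ telescopes to $\bar Z(w')-\bar Z(v^\circ)$, where $w'$ is the depth-$h_2$ cluster of $i$. The choice of $a_0$ gives $\operatorname{osc}_{w'}Z\le\gamma\rho$. For the second inequality, the penalty $\varepsilon^j/4$ exceeds the oscillation of $Z$ on a cluster of depth $j$. Both $F_t$ and $\Delta$ vanish outside $v^\circ$.

The next lemma is the standard change-of-measure argument of [14]. The *transcript* consists of $Z$, the algorithm's random seed, and all contexts, items and payoffs.

**Lemma 6.** *Suppose that $\chi_t$ is a function of $Z$ and of the earlier items, and that*
$$N\ge\max\big\{1/\gamma,\ 5\cdot8^{d_C}\gamma^{-2}\,T\rho^{d_C+2}\big\}.\tag{11}$$
*Then, for each cube, the joint law of its target and the transcript is within total variation $\gamma$ of a law under which the target is uniform and independent of the transcript. Moreover, given $x_t$, the item $i_t$ lies in the target of the cube of $x_t$ with probability at most $2\gamma$.*

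*Proof:* Let $\mathbb P_0$ be the law of the transcript when the bonus in the cube $G$ is removed, and let $\mathbb P_v$ be its law when the target of $G$ is $v$. Bernoulli laws whose means lie in $[1/8,7/8]$ and differ by at most $\rho$ have divergence at most $10\rho^2$. Apply the chain rule conditionally on the other targets, and then use convexity. This gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le10\rho^2\,\mathbb E_0\#\{t:x_t\in G,\ i_t\in v\}.$$
Since $m\ge1/(8\rho)$, the average over the candidates is at most $10\rho^2T/(Nm^{d_C})\le2\gamma^2$. Pinsker's inequality gives the first claim.

The context $x_t$ is independent of the past. For each of its values, $i_t$ is a function of the earlier transcript. The probability of hitting the target is therefore at most $1/N+\gamma\le2\gamma$. ∎

### D.2. Proof of Theorem 2

Let $K'=\sigma^{-d_I}\big(1+M/(\sigma^2\ln T)\big)$, so that $K'\ge K/\ln T$. Take $\rho=c_1\Gamma(K',T)/T$ for a small constant $c_1$. Put
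$$k=\max\Big\{1,\ \Big\lfloor\frac1{4C_0^2\sigma^2\ln T}\Big\rfloor\Big\}.$$
Let $a_1\ge0$ be the largest integer with $b+\dots+b^{a_1}\le Mk$. Choose $a=\min\{h_1,a_0+a_1\}$ and $h_2=\max\{0,h_1-a_0\}$.

Then $|\mathcal U|\le Mk$ and $N\ge c\min\{K',\rho^{-d_I}\}$. Also $T\rho^{d_C+2}\le c_1^2\min\{K',\rho^{-d_I}\}$ and $N\ge\min\{b^{h_1},b^{a_0}\}$. So (11) holds for small $c_1$.

Split $\mathcal U$ into at most $M$ blocks of size at most $k$. One bit will cancel the biases of a whole block on average. Draw independent uniform signs $\omega_{t,w}$ in advance, as part of $f_t$. In round $t$, for each block $S$, the environment independently draws a bit $s_{t,S}\in\{-1,1\}$. Its mean is
$$X_{t,S}=\sum_{w\in S}\omega_{t,w}\zeta_w,$$
clipped to $[-1,1]$. Set $\chi_{t,w}=s_{t,S}\,\omega_{t,w}$ for $w\in S$.

Without clipping, $\mathbb E[\chi_{t,w}\mid Z]$ would equal $\zeta_w$. If $k=1$, clipping never occurs. Otherwise $\sum_S\zeta_w^2\le1/(4\ln T)$, and Hoeffding's inequality gives
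$$\big|\mathbb E[\chi_{t,w}\mid Z]-\zeta_w\big|\le\mathbb E\big[(|X_{t,S}|-1)^+\mid Z\big]\le\int_1^\infty2e^{-2y^2\ln T}dy\le T^{-2}.$$
Hence $|\mathbb E[F_t(i)\mid Z]|\le\gamma\rho$ for $T\ge T_0$.

Given $Z$, the vectors $\chi_t$ are i.i.d. and hidden, and the payoffs are Bernoulli. The transcript therefore has the same law as in the stationary problem in which $\chi_t$ is replaced by $\mathbb E[\chi_t\mid Z]$. By Jensen's inequality, this replacement does not increase $\mathbb EU^*$.

Lemma 6 applies to the stationary problem. By (10), whenever $\psi(x_t)=1$, missing the target costs at least $\rho-4\gamma\rho\ge\rho/2$. All other rounds have nonnegative regret. Thus
$$R(T)\ge2^{-d_C}(1-2\gamma)\rho T/2\ge c\,\Gamma(K/\ln T,T).\qquad∎$$

### D.3. Proof of Theorem 3

Take $\rho=c_1\Gamma(M/\ln T,T)/T$ and $h_2=h_1$. Let $N=b^a$ be the smallest power of $b$ that satisfies (11). For small $c_1$, we have $a\le h_1$. With $\beta=1/\lceil1/(\gamma\rho)\rceil$, define
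$$\chi_{1,w}=0,\qquad \chi_{t+1,w}=\chi_{t,w}-\beta e_w(i_t),\ \text{ clipped to }[-1,1].$$
The state consists of these counters. There are at most $2N$ of them. Each is a multiple of $\beta/b$ and takes at most $C\ln T$ bits. For small $c_1$ and large $T_0$, the state fits in $M$ bits.

**The algorithm's payoff.** The update is projected gradient descent [21]. Since $|\zeta_w|\le1$,
$$(\chi_{t+1,w}-\zeta_w)^2\le(\chi_{t,w}-\zeta_w)^2-2\beta(\chi_{t,w}-\zeta_w)e_w(i_t)+\beta^2e_w(i_t)^2.$$
Multiply by $c_0\varepsilon^{h(w)}$ and sum over $t$ and $w$ to obtain
$$\sum_tF_t(i_t)\le\frac1\beta\sum_{w\in\mathcal U}\varepsilon^{h(w)}+\beta T.$$
Layer $h$ contributes $\varepsilon^hb^{h-h_1+a}$ to the sum over $w$. This is geometric in $h$, so it is at most $\max\{1,\varepsilon^{h_1}N\}$. Since $N\le C(1+T\rho^2)$, the first term is at most
$$C\rho T\Big(\frac1{\rho^2T}+\rho\Big)\ln T.$$
We have $\rho\le T^{-1/(d+2)}$, and $M\ge\ln^3T$ gives $\rho^2T\ge c\min\{\ln^2T,T^{d/(d+2)}\}$. So this term is at most $\gamma\rho T$ for $T\ge T_0$. Also $\beta T\le\gamma\rho T$. By (10) and Lemma 6,
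$$\mathbb E\sum_tr_t\le T(\mu^\circ+5\gamma\rho).\tag{12}$$

**The benchmark.** The function $\bar F=T^{-1}\sum_tF_t$ is constant on each candidate, and its average over the candidates is zero. In particular, its maximum over the candidates is nonnegative.

Call all candidates *good* if this maximum is at least $\rho/2$. Otherwise, call a candidate good if $\bar F\ge-\rho/2$ on it. In both cases, at least half of the candidates are good, and the good set is determined by the transcript. By Lemma 6, each target is good with probability at least $1/2-\gamma$.

If $\psi(x)=1$ and the target of the cube of $x$ is good, then some $i\in v^\circ$ has $\bar F(i)+\Delta(x,i)\ge\rho/2$. For every other $x$, some $i\in v^\circ$ has $\bar F(i)+\Delta(x,i)\ge0$. By (10),
$$\mathbb EU^*\ge T\Big(\mu^\circ-\gamma\rho+2^{-d_C}\big(\tfrac12-\gamma\big)\frac\rho2\Big)\ge T(\mu^\circ+23\gamma\rho).$$
Subtracting (12) gives $R(T)\ge18\gamma\rho T=c\,\Gamma(M/\ln T,T)$. ∎
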